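# SHARP CYCLIC MONOTONICITY AND ANGLE BOUNDS FOR DISPLACEMENTS OF COMPOSED PROXIMAL MAPPINGS, WITH AN APPLICATION TO GENERALIZED SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive method of Izuchukwu, Aphane and Aremu for generalized split feasibility problems treats the operator $T^*(I-S)T$ like a gradient. We determine how far this is justified when $S$ is a composition of $m$ proximal mappings with relaxation parameters in $(0,2)$. We find all inequalities $\sum_{i,j}\Lambda_{ij}\langle (I-S)x_i,x_j\rangle\ge0$ that hold throughout this class. In particular, without relaxation, $I-S$ is $n$-cyclically monotone for every such $S$ if and only if $(n-2)(m-1)\le4$, and it is always angle-bounded, with best uniform constant $\max\{1,(4\sin^2\frac{\pi}{m+1})^{-1}\}$. Sector bounds on Jacobians cannot give these results. We construct a firmly nonexpansive mapping of the plane, analytic off a half-line, whose displacement is not angle-bounded although its Jacobians have numerical range in any prescribed thin sector. As an application, we prove that on compositions of $m$ proximal mappings the method converges strongly, for all data and all admissible values of its other parameters, if and only if its stepsize parameter satisfies $\delta\le\min\{\frac12,2\sin^2\frac{\pi}{m+1}\}$.

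**Keywords.** Angle-bounded operators; Cyclic monotonicity; Generalized split feasibility problems; Proximal mappings; Self-adaptive stepsize.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 65K15.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces and $T:H_1\to H_2$ is bounded and linear. For closed convex sets $C\subset H_1$ and $Q\subset H_2$, the Split Feasibility Problem of Censor and Elfving [1] reads:

$$\text{Find } x\in C \text{ such that } Tx\in Q.\tag{1.1}$$

Most methods for (1.1) use $T^*(I-P_Q)T$, which is the gradient of a convex function. López *et al.* [2] used the values of this function to choose stepsizes without knowing $\|T\|$.

Moudafi [3] replaced the two sets by solution sets of monotone inclusions, and Takahashi *et al.* [4] replaced $Q$ by the fixed point set of a nonexpansive mapping $S$. In 2023, Izuchukwu, Aphane and Aremu [5] unified these models in the Generalized Split Feasibility Problem (GSFP):

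$$\text{Find } x\in H_1 \text{ such that } 0\in Ax+Bx \text{ and } Tx\in Fix(S),\tag{1.2}$$

where $A$ is monotone and Lipschitz continuous and $B$ is maximal monotone. With $F:=T^*(I-S)T$, their method handles the second condition by

$$w_n=u_n-\tau_nFu_n,\qquad \tau_{n+1}=\min\Big\{\tau_n,\frac{\delta\|w_n-u_n\|}{\|Fw_n-Fu_n\|}\Big\}.\tag{1.3}$$

Rule (1.3) inspects $F$ at two points, but it must guarantee progress towards a third point, a solution. For a gradient, cyclic monotonicity provides the link. However, the mappings $S$ in [5, Remarks 4.2 and 4.3] are compositions, and then $F$ need not be a gradient even when all the data come from convex functions. This leads us to ask which inequalities between three or more points survive composition.

The classical inequalities of this kind are $n$-cyclic monotonicity and the angle-boundedness of Brézis and Browder [6]; see also [7, 8]. Asplund [9] proved that a matrix is $n$-cyclically monotone exactly when its numerical range lies in the sector of half-angle $\pi/n$. For nonexpansive $S$, Bauschke *et al.* [10, Theorem 6.1] showed that the displacement $I-S$ has the weaker properties of rectangularity and paramonotonicity. The averagedness constants of Combettes and Yamada [11] give quantitative information on compositions, but only for pairs of points.

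More is known for linear mappings. Delyon and Delyon [12] placed the numerical range of a product of orthogonal projections in a sector with vertex $1$. Klaja [13] treated two projections exactly, and Swartworth *et al.* [14] determined the union of the numerical ranges of all products of $m$ projections. For unrelaxed projections onto subspaces, the critical angle below can be read off from these works. To our knowledge, its nonlinear counterpart has not been determined.

This paper has three aims:

- to describe all bilinear inequalities satisfied by $I-S$ when $S$ ranges over compositions of relaxed proximal mappings, which gives the exact order of cyclic monotonicity and the best angle bound (Theorem 4.1 and its corollaries);
- to show that no sector condition of positive angle on the Jacobians implies angle-boundedness, so that Asplund's criterion has no pointwise extension to nonlinear mappings (Theorem 4.2);
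- to find the exact range of $\delta$ in (1.3) for these compositions, uniformly in the other parameters of the method (Theorem 5.1). The range is smaller than the interval $(0,1)$ stated in [5, Theorem 4.1].

Section 2 collects definitions and known facts. Section 3 recalls the method and introduces the class of mappings. The monotonicity results are proved in Section 4 and applied to the GSFP in Section 5. Section 6 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space and $G:H\to H$. To each triple $(x,y,z)\in H^3$ we attach the numbers

$$D=\langle Gx-Gy,x-y\rangle,\quad E=\langle Gx-Gz,x-z\rangle,\quad X=\langle Gx-Gz,x-y\rangle.\tag{2.1}$$

The operator $G$ is called

(i) *$n$-cyclically monotone* ($n\ge2$) if $\sum_{i=1}^n\langle Gx_i,x_i-x_{i+1}\rangle\ge0$ whenever $x_{n+1}=x_1$;

(ii) *$\sigma$-angle-bounded* ($\sigma>0$) if $\langle Gx-Gz,z-y\rangle\le\sigma\langle Gx-Gy,x-y\rangle$, that is, $X\le E+\sigma D$, for every triple;

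(iii) *$\Lambda$-monotone*, for a real $n\times n$ matrix $\Lambda$, if $\sum_{i,j}\Lambda_{ij}\langle Gx_i,x_j\rangle\ge0$ for all $x_1,\dots,x_n$.

Both (i) and (ii) are cases of (iii), and $1$-angle-boundedness is the same as $3$-cyclic monotonicity. If $G$ is $\Lambda$-monotone, then so is $T^*GT$.

We call $\Lambda$ a *balanced Laplacian* if its off-diagonal entries are nonpositive and all its row and column sums vanish. For $\xi\in\mathbb C^n$, put
$$q_\Lambda(\xi)=\sum_{i,j}\Lambda_{ij}\xi_i\bar\xi_j,$$
and note that $q_\Lambda(\bar\xi)=\overline{q_\Lambda(\xi)}$. We say that $\Lambda$ is *$\omega$-sectorial* if $q_\Lambda$ takes its values in $\{te^{\mathrm i\phi}:t\ge0,\ |\phi|\le\omega\}$.

Every function $h$ appearing in $\operatorname{prox}_h=(I+\partial h)^{-1}$ is proper, lower semicontinuous and convex. We use the following known results.

**Lemma 2.1.** [15] *A mapping on $H$ is the $1$-Lipschitz continuous gradient of a convex function if and only if it equals $I-\operatorname{prox}_h$ for some $h$.*

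**Lemma 2.2.** [16] *The following hold in a real Hilbert space.*

*(a) If $S$ is nonexpansive, then $I-S$ is $\frac12$-inverse-strongly monotone. If also $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

*(b) If $A$ is monotone and Lipschitz continuous and $B$ is maximal monotone, then $A+B$ is maximal monotone. In particular, its graph is sequentially weak-strong closed.*

*(c) A nonexpansive mapping defined on a subset has a nonexpansive extension to the whole space.*

**Lemma 2.3.** [17] *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_nd_n$ for large $n$, where $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\limsup d_n\le0$. Then $a_n\to0$.*

## 3. The Method and the Class of Mappings

We first recall the setting of [5].

**Assumption 3.1.**

(a) $B:H_1\to2^{H_1}$ is maximal monotone, and $A:H_1\to H_1$ is monotone and Lipschitz continuous.

(b) $T\ne0$, the mapping $S:H_2\to H_2$ is nonexpansive, and $f:H_1\to H_1$ is $\rho$-Lipschitz continuous with $\rho\in(0,1)$.

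(c) The solution set $\Gamma$ of (1.2) is nonempty.

**Assumption 3.2.** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\varepsilon_n=o(\alpha_n)$.

**Algorithm 3.3.** [5] Take $\tau_1,\lambda_1>0$, $\delta,\mu\in(0,1)$ and $x_0,x_1\in H_1$. For $n\ge1$:

**Step 1.** Pick $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and set $u_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Set $w_n=u_n-\tau_nFu_n$ and $y_n=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n)$.

**Step 3.** Set $z_n=y_n-\lambda_n(Ay_n-Aw_n)$ and $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n$. Define $\tau_{n+1}$ by (1.3), and
$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\}.$$
A quotient with zero denominator is read as $+\infty$.

**Remark 3.1.** (a) We have omitted a further upper bound on $\theta_n$ and a stopping test. Our counterexamples work for every choice of $\theta_n$ and never trigger that test.

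(b) Estimates (4.6)–(4.7) of [5] treat $I-\tau_nF$ as $\tau_n\|T\|^2$-averaged. This requires $\tau_n\|T\|^2<1$, which (1.3) does not enforce. We therefore prove convergence independently of [5, Theorem 4.1].

For $r=(r_1,\dots,r_m)\in(0,2)^m$, let $\mathcal S(r)$ be the class of all mappings
$$S=S_m\cdots S_1,\qquad S_k=I-r_k(I-\operatorname{prox}_{h_k}),$$
on arbitrary real Hilbert spaces. These mappings are nonexpansive. Define the *critical angle* $\gamma=\gamma(r)\in(0,\pi/2]$ by

$$\gamma+\sum_{k=1}^m\phi_k=\pi,\qquad \phi_k=\arctan\Big(\frac{r_k}{2-r_k}\tan\gamma\Big),\tag{3.1}$$

with $\phi_k=\pi/2$ when $\gamma=\pi/2$. The left side increases continuously and strictly from $0$ to $(m+1)\pi/2$, so $\gamma$ is well defined.

Let $L$ be the lower triangular $m\times m$ matrix with $L_{kk}=1/r_k$ and $L_{kl}=1$ for $l<k$. Put
$$\zeta=\sin\gamma+\mathrm i\cos\gamma.$$

**Lemma 3.1.** *We have $\operatorname{Re}(e^{\mathrm i\gamma}q_L(a))\ge0$ for every $a\in\mathbb C^m$. Moreover, $q_L(a)=\zeta$ for some $a$.*

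*Proof.* The Hermitian matrix $K=e^{\mathrm i\gamma}L+e^{-\mathrm i\gamma}L^{\mathsf T}$ satisfies $\sum_{k,l} K_{kl}a_k\bar a_l=2\operatorname{Re}(e^{\mathrm i\gamma}q_L(a))$. Its entries are $2\cos\gamma/r_k$ on the diagonal, $e^{\mathrm i\gamma}$ below it and $e^{-\mathrm i\gamma}$ above it.

Let $K_j$ be its leading $j\times j$ block. The function $p(t)=\det(K_j-t\mathbf 1\mathbf 1^{\mathsf T})$ is affine in $t$, and the matrix is triangular at $t=e^{\pm\mathrm i\gamma}$. Hence
$$p(e^{-\mathrm i\gamma})=W:=\prod_{k\le j}\Big(\frac{2-r_k}{r_k}\cos\gamma+\mathrm i\sin\gamma\Big),\qquad p(e^{\mathrm i\gamma})=\overline W.$$
The $k$th factor has argument $\phi_k$, so
$$\det K_j=\frac{e^{\mathrm i\gamma}W-e^{-\mathrm i\gamma}\overline W}{e^{\mathrm i\gamma}-e^{-\mathrm i\gamma}}=|W|\,\frac{\sin(\gamma+\phi_1+\dots+\phi_j)}{\sin\gamma}.$$
By (3.1), this is positive for $j<m$ and zero for $j=m$. Sylvester's criterion and a Schur complement show that $K$ is positive semidefinite and singular.

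This proves the first claim and gives $a\ne0$ with $q_L(a)\in\mathbb R\zeta$. Since
$$\operatorname{Re}q_L(a)=\sum_k\Big(\frac1{r_k}-\frac12\Big)|a_k|^2+\frac12\Big|\sum_ka_k\Big|^2>0,$$
a rescaling of $a$ gives $q_L(a)=\zeta$. $\square$

Next we realize $\zeta$ by projections. We identify $\mathbb R^4$ with $\mathbb C^2$, equipped with the real part of the usual inner product.

**Lemma 3.2.** *There are linear mappings $S^\epsilon\in\mathcal S(r)$ on $\mathbb C^2$, built from orthogonal projections onto complex lines, such that*
$$\lim_{\epsilon\to0}\epsilon^{-2}\big\langle(I-S^\epsilon)(\xi,0),(\eta,0)\big\rangle=\operatorname{Re}(\zeta\xi\bar\eta)\qquad\text{for all }\xi,\eta\in\mathbb C.$$

*Proof.* Choose $a$ with $q_L(a)=\zeta$ and put $c=La$. The projection $P_k$ onto $\{v:\epsilon c_kv_1+v_2=0\}$ satisfies
$$(I-P_k)v=\frac{\epsilon c_kv_1+v_2}{1+\epsilon^2|c_k|^2}\,(\epsilon\bar c_k,1).$$
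Let $S_k=I-r_k(I-P_k)$, $S^\epsilon=S_m\cdots S_1$, $v^0=(1,0)$ and $v^k=S_kv^{k-1}$. We claim that
$$v^k=\Big(1-\epsilon^2\sum_{l\le k}a_l\bar c_l+O(\epsilon^4),\ -\epsilon\sum_{l\le k}a_l+O(\epsilon^3)\Big).$$
Indeed, the formula for $k-1$ gives $\epsilon c_kv_1^{k-1}+v_2^{k-1}=\epsilon a_k/r_k+O(\epsilon^3)$, which gives the formula for $k$. Finally, $\sum_ka_k\bar c_k=q_L(a)=\zeta$, and $S^\epsilon$ is complex linear. $\square$

## 4. Monotonicity Analysis

The proof of our main theorem borrows two classical ideas. One is the triangular matrix that links Kaczmarz's method to successive overrelaxation [18]. The other is the use of balanced Laplacians as multipliers for monotone nonlinearities, which goes back to Willems and Brockett [19] and Zames and Falb [20].

**Theorem 4.1.** *Let $r\in(0,2)^m$ and let $\Lambda$ be a real $n\times n$ matrix. The following are equivalent.*

*(i) $I-S$ is $\Lambda$-monotone for every $S\in\mathcal S(r)$.*

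*(ii) $I-S$ is $\Lambda$-monotone for every $S\in\mathcal S(r)$ on $\mathbb R^4$ whose proximal mappings are projections onto closed convex sets.*

*(iii) $\Lambda$ is a balanced Laplacian and is $\gamma(r)$-sectorial.*

*Proof.* Clearly (i) implies (ii).

*(ii) implies (iii).* Let $h_k=0$ for $k\ge2$, and let $h_1$ be the indicator function of $J\times\mathbb R^3$, where $J$ is a closed interval. Testing at points of the first axis gives
$$\sum_{i,j}\Lambda_{ij}(\xi_i-P_J\xi_i)\xi_j\ge0\qquad(\xi\in\mathbb R^n).$$

For $J=\{c\}$, the left side is $\sum\Lambda_{ij}(\xi_i-c)\xi_j$. This is affine in $c$ and nonnegative for all $\xi$ and $c$, so the column sums vanish. Replacing $\xi$ by $\xi+c\mathbf 1$ gives $\sum\Lambda_{ij}\xi_i(\xi_j+c)\ge0$, so the row sums vanish too.

For $J=(-\infty,0]$ and $i\neq j$, take $\xi_i=\epsilon>0$, $\xi_j=-1$ and all other entries zero. Then $\Lambda_{ii}\epsilon^2-\Lambda_{ij}\epsilon\ge0$, whence $\Lambda_{ij}\le0$.

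Finally, test $I-S^\epsilon$ at the points $(\xi_i,0)$, where $\xi\in\mathbb C^n$. Lemma 3.2 gives $\operatorname{Re}(\zeta q_\Lambda(\xi))\ge0$. Applying this to both $\xi$ and $\bar\xi$, we obtain
$$\sin\gamma\,\operatorname{Re}q_\Lambda(\xi)\ge\cos\gamma\,|\operatorname{Im}q_\Lambda(\xi)|.$$
Thus $\Lambda$ is $\gamma$-sectorial.

*(iii) implies (i).* Given $x_1,\dots,x_n$, put
$$x_i^0=x_i,\qquad x_i^k=S_kx_i^{k-1},\qquad d_i^k=x_i^{k-1}-x_i^k,\qquad p_i^k=\operatorname{prox}_{h_k}x_i^{k-1}.$$
Then $d_i^k\in r_k\partial h_k(p_i^k)$ and $(I-S)x_i=\sum_kd_i^k$. For each $k$ we also have $x_j=p_j^k+\sum_lL_{kl}d_j^l$. Therefore

$$\sum_{i,j}\Lambda_{ij}\langle(I-S)x_i,x_j\rangle=\sum_k\sum_{i,j}\Lambda_{ij}\langle d_i^k,p_j^k\rangle+\sum_{i,j,k,l}\Lambda_{ij}L_{kl}\langle d_i^k,d_j^l\rangle.\tag{4.1}$$

Since $\Lambda$ is a balanced Laplacian, the subgradient inequality gives
$$\sum_{i,j}\Lambda_{ij}\langle d_i^k,p_j^k\rangle=\sum_{i\ne j}|\Lambda_{ij}|\langle d_i^k,p_i^k-p_j^k\rangle\ge r_k\sum_{i\ne j}|\Lambda_{ij}|\big(h_k(p_i^k)-h_k(p_j^k)\big)=0.$$

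It remains to treat the last sum in (4.1). By expanding in an orthonormal basis, we may assume that the $d_i^k$ are real numbers. If $m=1$, the sum is $q_\Lambda(d^1)/r_1\ge0$. If $m\ge2$, then $\gamma<\pi/2$, and we define the Hermitian matrix
$$P=\frac{\Lambda+\Lambda^{\mathsf T}}{2\cos\gamma}+\frac{\Lambda-\Lambda^{\mathsf T}}{2\mathrm i\sin\gamma}.$$
It satisfies $\Lambda_{ij}=\operatorname{Re}(e^{\mathrm i\gamma}P_{ij})$. By sectoriality,
$$\sum_{i,j}P_{ij}\xi_i\bar\xi_j=\frac{\operatorname{Re}q_\Lambda(\xi)}{\cos\gamma}+\frac{\operatorname{Im}q_\Lambda(\xi)}{\sin\gamma}\ge0.$$
Hence $P_{ij}=\sum_\nu v_i^\nu\overline{v_j^\nu}$ for finitely many vectors $v^\nu\in\mathbb C^n$. With $a_k^\nu=\sum_iv_i^\nu d_i^k$, the last sum in (4.1) equals
$$\sum_\nu\operatorname{Re}\big(e^{\mathrm i\gamma}q_L(a^\nu)\big),$$
which is nonnegative by Lemma 3.1. $\square$

**Corollary 4.1.** *Let $r\in(0,2)^m$.*

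*(a) $I-S$ is $n$-cyclically monotone for all $S\in\mathcal S(r)$ if and only if $\gamma(r)\ge\frac\pi2-\frac\pi n$.*

*(b) $I-S$ is $\sigma$-angle-bounded for all $S\in\mathcal S(r)$ if and only if*
$$\sigma\ge\sigma(r):=\max\Big\{1,\frac1{4\sin^2\gamma(r)}\Big\}.$$

*Proof.* (a) Here $\Lambda$ is the identity minus a cyclic permutation matrix. It is a balanced Laplacian and is normal. The range of $q_\Lambda$ is thus the convex cone generated by the eigenvalues $1-e^{2\pi\mathrm ij/n}$, and this cone has half-angle $\pi/2-\pi/n$.

(b) The expression $E+\sigma D-X$ corresponds to
$$\Lambda=\begin{pmatrix}\sigma&1-\sigma&-1\\-\sigma&\sigma&0\\0&-1&1\end{pmatrix},$$
which is a balanced Laplacian exactly when $\sigma\ge1$. With $s=\xi_1-\xi_2$ and $t=\xi_1-\xi_3$, we have $q_\Lambda(\xi)=\sigma|s|^2+|t|^2-t\bar s$. Under the normalization $\sigma|s|^2+|t|^2=1$, these values fill the disc with centre $1$ and radius $1/(2\sqrt\sigma)$. The disc lies in the sector of half-angle $\gamma$ exactly when $1/(2\sqrt\sigma)\le\sin\gamma$. $\square$

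**Corollary 4.2.** *(a) The operator $I-\operatorname{prox}_{h_m}\cdots\operatorname{prox}_{h_1}$ is $n$-cyclically monotone for all spaces and all $h_1,\dots,h_m$ if and only if*
$$(n-2)(m-1)\le4.$$
*Its best uniform angle bound is $\max\{1,(4\sin^2\frac\pi{m+1})^{-1}\}$. Both statements remain true if only projections onto closed convex sets are allowed.*

*(b) Let $\lambda,\ell>0$ with $\lambda\ell<2$. The operator $I-\operatorname{prox}_{\lambda\psi}(I-\lambda\nabla\varphi)$ is $n$-cyclically monotone for all spaces, all $\psi$ and all convex $\varphi$ with $\ell$-Lipschitz gradient if and only if*
$$\lambda\ell\le4\sin^2(\pi/n).$$
*In particular, it is always $4$-cyclically monotone and $1$-angle-bounded.*

*Proof.* (a) For $r_k=1$, equation (3.1) gives $\gamma=\pi/(m+1)$. The condition $\frac1{m+1}+\frac1n\ge\frac12$ is the stated one. The claim about projections follows from Theorem 4.1(ii).

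(b) By Lemma 2.1, these proximal gradient mappings form exactly the class $\mathcal S(\lambda\ell,1)$. The equation $\det K=0$ from Lemma 3.1 reads $4\cos^2\gamma=\lambda\ell$. Now apply Corollary 4.1. $\square$

The sector condition in Theorem 4.1 is already forced by linear mappings. One might therefore hope to obtain such inequalities by integrating sector bounds on Jacobians. The next example rules this out, however thin the sector is.

**Theorem 4.2.** *Let $\omega\in(0,\pi/2)$. There is a firmly nonexpansive $S:\mathbb R^2\to\mathbb R^2$, real analytic off the half-line $\{0\}\times(-\infty,0]$, such that $G=I-S$ has the following properties.*

*(a) Its Jacobian is $\omega$-sectorial at every point off that half-line.*

*(b) For every $\eta>0$, some triple satisfies $X>0$ and $D+E<\eta X$.*

*Consequently, $G$ is not $\sigma$-angle-bounded for any $\sigma$, and $S$ belongs to no class $\mathcal S(r)$.*

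*Proof.* Choose $\beta\in(0,1)$ with $2\beta/(1-\beta)=\tan^2\omega$. On the half-plane $t>0$, consider the saddle operator of $s^2t^\beta$:
$$M(s,t)=(2st^\beta,\,-\beta s^2t^{\beta-1}).$$
Its Jacobian is
$$J=\begin{pmatrix}a&b\\-b&d\end{pmatrix},\qquad a=2t^\beta,\quad b=2\beta st^{\beta-1},\quad d=\beta(1-\beta)s^2t^{\beta-2}.$$
Since $b^2=ad\tan^2\omega$, we have
$$|\operatorname{Im}q_J(\xi)|\le2|b||\xi_1||\xi_2|\le\tan\omega\,(a|\xi_1|^2+d|\xi_2|^2)=\tan\omega\,\operatorname{Re}q_J(\xi).$$
Thus $J$ is $\omega$-sectorial and $M$ is monotone. It follows that $I+M$ is an analytic diffeomorphism onto its range.

The equation $(I+M)(s,t)=(v_1,v_2)$ means that
$$s=\frac{v_1}{1+2t^\beta},\qquad t-\frac{\beta v_1^2t^{\beta-1}}{(1+2t^\beta)^2}=v_2.$$
If $v_1\ne0$, the intermediate value theorem gives a solution $t>0$ for every $v_2$. If $v_1=0$, there is a solution exactly when $v_2>0$. So the range is the complement of the half-line. On this dense set $(I+M)^{-1}$ is firmly nonexpansive. Let $S$ be its continuous extension to $\mathbb R^2$.

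We have $G(v+Mv)=Mv$, so the Jacobian of $G$ is $J'=J(I+J)^{-1}$. The identity
$$q_{J'}((I+J)\xi)=q_J(\xi)+\|J\xi\|^2$$
proves (a).

For (b), fix $N>1$ and define $t\in(0,1)$ by $t^\beta=N^{-2}$. Let $x,y,z$ be the images under $I+M$ of $(0,t)$, $(N\epsilon,t)$ and $(\epsilon,1)$. As $\epsilon\to0$,
$$Gx=0,\qquad Gy=(2N\epsilon t^\beta,O(\epsilon^2)),\qquad Gz=(2\epsilon,-\beta\epsilon^2),$$
$$y-x=\big(N\epsilon(1+2t^\beta),O(\epsilon^2)\big),\qquad z-x=\big(3\epsilon,1-t+O(\epsilon^2)\big).$$
Hence
$$\epsilon^{-2}X\to2N(1+2t^\beta),\qquad\epsilon^{-2}D\to2(1+2t^\beta),\qquad\epsilon^{-2}E\to6-\beta(1-t).$$
The limit of $(D+E)/X$ is less than $4/N$, which proves (b).

Since $D,E\ge0$, property (b) contradicts $X\le E+\sigma D$ as soon as $\eta\max\{1,\sigma\}\le1$. The last assertion follows from Corollary 4.1(b). $\square$

**Remark 4.1.** For $\omega\le\pi/n$, Asplund's theorem [9] says that every Jacobian in (a) is $n$-cyclically monotone, yet $G$ is not even $3$-cyclically monotone. The singular half-line is not the cause. Convolution with a smooth probability density of small support preserves firm nonexpansiveness, the sector condition, and the strict inequalities in (b) for a given triple. Thus, for each $\sigma$, there is also a $C^\infty$ example that is not $\sigma$-angle-bounded.

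## 5. Application to the Self-Adaptive Stepsize Method

### 5.1. Convergence under an angle bound

**Lemma 5.1.** *Let Assumptions 3.1 and 3.2 hold. If $I-S$ is $\sigma$-angle-bounded and $2\sigma\delta\le1$, then the sequence $\{x_n\}$ of Algorithm 3.3 converges strongly to $p=P_\Gamma f(p)$.*

*Proof.* The set $\Gamma$ is closed and convex, so $p$ exists and is unique. The operator $F$ is $\sigma$-angle-bounded and $\ell$-Lipschitz continuous with $\ell=2\|T\|^2$, and $Fp=0$. Since $F$ and $A$ are Lipschitz continuous, $\tau_n\downarrow\tau>0$ and $\lambda_n\downarrow\lambda>0$. Put
$$\delta_n=\delta\tau_n/\tau_{n+1},\qquad\mu_n=\mu\lambda_n/\lambda_{n+1},\qquad g_n=Fu_n-Fw_n.$$
Then $\delta_n\ge\delta$, $\sum(\delta_n-\delta)<\infty$ and $\mu_n\to\mu$. Moreover,
$$\|g_n\|\le\delta_n\|Fu_n\|,\qquad\|z_n-y_n\|\le\mu_n\|y_n-w_n\|.$$
From now on, $n$ is taken sufficiently large.

*Step 1: basic estimates and boundedness.* Angle-boundedness at $(u_n,w_n,p)$ gives
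$$\tau_n\|Fu_n\|^2\le\langle Fu_n,u_n-p\rangle+\sigma\tau_n\langle g_n,Fu_n\rangle.$$
Expanding $\|w_n-p\|^2$, we get

$$\|w_n-p\|^2\le\|u_n-p\|^2-\tau_n^2\|Fu_n\|^2+2\sigma\tau_n^2\langle g_n,Fu_n\rangle.\tag{5.1}$$

Next, $(w_n-z_n)/\lambda_n\in(A+B)y_n$, so $\langle w_n-z_n,y_n-p\rangle\ge0$. This yields Tseng's estimate [21]:

$$\begin{aligned}\|z_n-p\|^2&=\|w_n-p\|^2-\|w_n-y_n\|^2+\|z_n-y_n\|^2-2\langle w_n-z_n,y_n-p\rangle\\&\le\|w_n-p\|^2-\tfrac12(1-\mu^2)\|y_n-w_n\|^2.\end{aligned}\tag{5.2}$$

The numbers $\eta_n=2\sigma\tau_1^2\ell^2(\delta_n-\delta)$ are summable, and (5.1)–(5.2) give $\|z_n-p\|\le(1+\eta_n)\|u_n-p\|$. Since $\|u_n-x_n\|\le\alpha_n$,
$$\|x_{n+1}-p\|\le(1+\eta_n)\max\Big\{\|x_n-p\|,\frac{\|f(p)-p\|+1}{1-\rho}\Big\}.$$
Hence all the iterates are bounded.

*Step 2: a descent inequality.* Fix $c>0$ with $c\le\sigma\tau^2$ and $16c\ell^2/\delta\le(1-\mu^2)/4$. Add $c\|Fw_n\|^2=c\|Fu_n-g_n\|^2$ to (5.1). The coefficient of $\langle g_n,Fu_n\rangle$ remains nonnegative, so
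$$\|w_n-p\|^2+c\|Fw_n\|^2\le\|u_n-p\|^2+\big[c(1-\delta_n)^2+\tau_n^2(2\sigma\delta_n-1)\big]\|Fu_n\|^2.$$
The bracket has a limit that is at most $c(1-\delta)^2<c(1-\delta)$. Since $\|u_n-x_n\|=o(\alpha_n)$, it follows that

$$\|w_n-p\|^2+c\|Fw_n\|^2\le\|x_n-p\|^2+c(1-\delta)\|Fx_n\|^2+o(\alpha_n).\tag{5.3}$$

We also have $\|x_{n+1}-w_n\|\le2\|y_n-w_n\|+O(\alpha_n)$. Young's inequality therefore gives

$$\Big(1-\frac\delta2\Big)\|Fx_{n+1}\|^2\le\|Fw_n\|^2+\frac{16\ell^2}\delta\|y_n-w_n\|^2+O(\alpha_n^2).\tag{5.4}$$

Define
$$V_n=\|x_n-p\|^2+c\Big(1-\frac\delta2\Big)\|Fx_n\|^2,\qquad R_n=\big(\|Fx_n\|^2+\|y_n-w_n\|^2\big)^{1/2},$$
and $\kappa=\min\{c\delta/2,(1-\mu^2)/4\}$. Combining (5.2)–(5.4) with $x_{n+1}=z_n+\alpha_n(f(x_n)-z_n)$, we obtain
$$V_{n+1}\le V_n-\kappa R_n^2+2\alpha_n\langle f(x_n)-z_n,z_n-p\rangle+o(\alpha_n).$$

Now $\|z_n-x_n\|=O(R_n+\alpha_n)$, $V_n-\|x_n-p\|^2=O(R_n)$, and $f$ is $\rho$-Lipschitz continuous. So the inner product is at most
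$$-(1-\rho)V_n+\langle f(p)-p,x_n-p\rangle+O(R_n+\alpha_n).$$
A term $O(\alpha_nR_n)$ is bounded by $\frac\kappa2R_n^2+O(\alpha_n^2)$. Consequently,
$$V_{n+1}\le\big(1-2(1-\rho)\alpha_n\big)V_n+\alpha_nb_n,\qquad b_n=2\langle f(p)-p,x_n-p\rangle-\frac{\kappa R_n^2}{2\alpha_n}+o(1).$$

*Step 3: conclusion.* Suppose that $b_n\ge b>0$ along a subsequence. Along it $R_n\to0$, and we may assume $x_n\rightharpoonup\bar x$. By Lemma 2.2(a),
$$\|(I-S)Tx_n\|^2\le2\langle Fx_n,x_n-p\rangle\to0,$$
and so $T\bar x\in Fix(S)$. Also $y_n\rightharpoonup\bar x$ and $(w_n-z_n)/\lambda_n\to0$, so Lemma 2.2(b) gives $0\in(A+B)\bar x$.

Thus $\bar x\in\Gamma$ and $\langle f(p)-p,\bar x-p\rangle\le0$, which contradicts $b_n\ge b$. Hence $\limsup b_n\le0$, and Lemma 2.3 gives $V_n\to0$. $\square$

### 5.2. The exact range of the stepsize parameter

We now turn a suitable triple into an instance on which the method stalls. The forward step moves away from a solution, and Tseng's step returns exactly to the starting point.

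**Lemma 5.2.** *Let $S$ be nonexpansive with $S0=0$. Suppose that for $G=I-S$ some triple $(x,y,0)$ satisfies*

$$2E<X,\qquad D<\delta X.\tag{5.5}$$

*Then there are data satisfying Assumption 3.1 with this $S$, $H_1=\mathbb R^2$ and $B=0$, initial stepsizes, a point $u\notin\Gamma$ and $\mu_0<1$ with the following property. For every $\mu\in[\mu_0,1)$, Algorithm 3.3 started at $x_0=x_1=u$ gives $x_n=u$ for all $n$.*

*Proof.* Since $G$ is monotone, $D,E\ge0$ and $X>0$. For $R>0$, put $u=(E/X,R)$ and $w=u-e_1$. Define $T$ by $Te_1=x-y$ and $Tu=x$, so that $Tw=y$.

We have $\langle Fu,e_1\rangle=X$ and $\langle Fu,u\rangle=E$, whence $Fu=Xe_1$. With $\tau_1=1/X$, the forward step therefore maps $u$ to $w$. Since $Te_2=O(1/R)$, we have $Fu-Fw=(D,O(1/R))$. Fix $R$ so large that $\|Fu-Fw\|<\delta X$. Then (1.3) leaves $\tau_1$ unchanged.

Choose $s$ with $\frac12<s<1-E/X$. Put $a=(-s,1)$ and $\bar y=w-a$, and prescribe
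$$A0=0,\qquad Aw=a,\qquad A\bar y=-e_1.$$
These data are strictly monotone, because
$$\langle Aw,w\rangle=s\Big(1-\frac EX\Big)+R,\qquad\langle A\bar y,\bar y\rangle=1-\frac EX-s,\qquad\langle Aw-A\bar y,w-\bar y\rangle=1-s+s^2$$
are all positive. Thus $I-\beta A$ is nonexpansive on $\{0,w,\bar y\}$ for small $\beta>0$. By Lemma 2.2(c), it has a nonexpansive extension $U$. Then $A=(I-U)/\beta$ is monotone and Lipschitz continuous on $\mathbb R^2$.

Take $B=0$, $\lambda_1=1$, $f\equiv u$ and
$$\mu_0=\frac{\|Aw-A\bar y\|}{\|w-\bar y\|}=\Big(\frac{1+(1-s)^2}{1+s^2}\Big)^{1/2}<1.$$
The first iteration gives $u_1=u$, $w_1=w$, $y_1=\bar y$, $z_1=w-A\bar y=u$ and $x_2=u$. For $\mu\ge\mu_0$ both stepsizes are unchanged, so every later iteration is the same. Finally, $0\in\Gamma$, while $u\notin\Gamma$ because $Fu\ne0$. $\square$

**Theorem 5.1.** *Let $r\in(0,2)^m$ and $\delta\in(0,1)$, and put*
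$$\delta(r)=\min\Big\{\frac12,\ 2\sin^2\gamma(r)\Big\}.$$

*(a) If $\delta\le\delta(r)$ and $S\in\mathcal S(r)$, then under Assumptions 3.1 and 3.2 Algorithm 3.3 converges strongly to $p=P_\Gamma f(p)$, for all starting points, all $\tau_1,\lambda_1>0$ and all $\mu\in(0,1)$.*

*(b) If $\delta>\delta(r)$, there is an instance with $S\in\mathcal S(r)$, $\dim H_1=2$ and $\dim H_2\le4$ on which, for suitable initial values and all $\mu$ close enough to $1$, the algorithm stays forever at a point outside $\Gamma$.*

*Proof.* Since $\delta(r)=1/(2\sigma(r))$, part (a) follows from Corollary 4.1(b) and Lemma 5.1. For (b), we verify (5.5) in two cases.

*Case 1: $\delta>2\sin^2\gamma$.* Choose $t$ with $2\sin\gamma<t<\delta/\sin\gamma$. Take $S=S^\epsilon$, $x=(1,0)$ and $y=(1-t\zeta,0)$. By Lemma 3.2,
$$\epsilon^{-2}(E,X,D)\to(\sin\gamma,\ t,\ t^2\sin\gamma).$$
So (5.5) holds for small $\epsilon$.

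*Case 2: $\delta>\frac12$.* Choose $t>1$ with $t/(1+t)<\delta$. On $\mathbb R^2$, let $h(v)=\max\{0,v_1,v_1-tv_2\}$. Then
$$0\in\partial h(0),\qquad(1,-t)\in\partial h(e_1),\qquad(1,0)\in\partial h(e_2).$$
Take $h_1=\epsilon h$ and $h_k=0$ for $k\ge2$. For $x=e_1+\epsilon(1,-t)$ and $y=e_2+\epsilon(1,0)$, we have $G0=0$, $Gx=r_1\epsilon(1,-t)$ and $Gy=r_1\epsilon(1,0)$. Hence
$$(r_1\epsilon)^{-1}(E,X,D)\to(1,\ 1+t,\ t),$$
and again (5.5) holds for small $\epsilon$. $\square$

**Table 1.** Sharp constants for compositions of $m$ unrelaxed proximal mappings.

| $m$ | Largest order of cyclic monotonicity of $I-S$ | Best $\sigma$ | Largest $\delta$ |
|---|---|---|---|
| $1$ | every order | $1$ | $1/2$ |
| $2$ | $6$ | $1$ | $1/2$ |
| $3$ | $4$ | $1$ | $1/2$ |
| $4,\ 5$ | $3$ | $1$ | $1/2$ |
| $\ge6$ | $2$ | $(4\sin^2\frac\pi{m+1})^{-1}$ | $2\sin^2\frac\pi{m+1}$ |

**Remark 5.1.** Suppose that the second condition in (1.2) asks $Tx$ to minimize $\varphi+\psi$, as in a LASSO problem, and that $S$ is the proximal gradient mapping of Corollary 4.2(b). This is the setting of [5, Remarks 4.2 and 4.3] with gradient data. The exact range is then $\delta\le\frac12$ for every inner stepsize $\lambda\in(0,2/\ell)$. If instead $S$ is a sweep of projections onto $m\ge5$ convex sets, the exact range is $\delta\le2\sin^2\frac\pi{m+1}$, and Case 1 shows that subspaces already attain this bound.

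**Remark 5.2.** Let $S$ be the mapping of Theorem 4.2, and take a triple $(x,y,z)$ from part (b) of that theorem with $\eta=\min\{\frac12,\delta\}$. The translate $v\mapsto S(v+z)-Sz$ satisfies (5.5) at $(x-z,y-z,0)$. Hence no $\delta>0$ is safe under a sector condition of positive angle on the Jacobians alone.

## 6. Conclusion

For compositions of proximal mappings with relaxation parameters in $(0,2)$, the bilinear inequalities satisfied by all displacements are exactly those given by balanced Laplacians that are sectorial with the angle (3.1). This determines their order of cyclic monotonicity and their best angle bound, and a planar example shows that neither property follows from a sector condition on Jacobians. On this class, the angle bound also gives the exact range of $\delta$ in the method of [5]. That range is sharp uniformly over $\mu\in(0,1)$. Our stalling examples use $\mu$ close to $1$, and we have not determined the best range for a fixed $\mu$.

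## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[2] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012), 085004.

[3] A. Moudafi, Split monotone variational inclusions, J. Optim. Theory Appl. 150 (2011), 275–283.

[4] W. Takahashi, H.K. Xu, J.C. Yao, Iterative methods for generalized split feasibility problems in Hilbert spaces, Set-Valued Var. Anal. 23 (2015), 205–221.

[5] C. Izuchukwu, M. Aphane, K.O. Aremu, Self-adaptive stepsize method with inertial effects for solving generalized split feasibility problems with applications, J. Appl. Numer. Optim. 5 (2023), 371–390.

[6] H. Brézis, F.E. Browder, Nonlinear integral equations and systems of Hammerstein type, Adv. Math. 18 (1975), 115–147.

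[7] J.-B. Baillon, G. Haddad, Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones, Israel J. Math. 26 (1977), 137–150.

[8] S. Bartz, H.H. Bauschke, J.M. Borwein, S. Reich, X. Wang, Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative, Nonlinear Anal. 66 (2007), 1198–1223.

[9] E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, Proc. Sympos. Pure Math. 18, Part 1, Amer. Math. Soc., 1970, 1–9.

[10] H.H. Bauschke, X. Wang, L. Yao, Rectangularity and paramonotonicity of maximally monotone operators, Optimization 63 (2014), 487–504. arXiv:1201.4220.

[11] P.L. Combettes, I. Yamada, Compositions and convex combinations of averaged nonexpansive operators, J. Math. Anal. Appl. 425 (2015), 55–70.

[12] B. Delyon, F. Delyon, Generalization of von Neumann's spectral sets and integral representation of operators, Bull. Soc. Math. France 127 (1999), 25–41.

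[13] H. Klaja, The numerical range and the spectrum of a product of two orthogonal projections, J. Math. Anal. Appl. 411 (2014), 177–195.

[14] W. Swartworth, D. Needell, R. Ward, M. Kong, H. Jeong, Nearly optimal bounds for cyclic forgetting, Adv. Neural Inf. Process. Syst. 36 (2023).

[15] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965), 273–299.

[16] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[17] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.

[18] Å. Björck, T. Elfving, Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations, BIT 19 (1979), 145–163.

[19] J.C. Willems, R.W. Brockett, Some new rearrangement inequalities having application in stability analysis, IEEE Trans. Automat. Control 13 (1968), 539–549.

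[20] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968), 89–108.

[21] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431–446.
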